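# A Single-Layer Discriminator Certifies Robust Contrastive Features: From Global to Local

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial contrastive learning usually penalizes how far an attack moves each feature. Tran et al. add a global divergence between benign and adversarial features, estimated by a single-layer discriminator. This discriminator sees neither labels nor pairs, and it detects nothing unless the mean moves. We ask what it can guarantee about individual examples.

We prove that if no attack raises its Jensen–Shannon value above $G$, then the expected worst-case displacement of a unit-norm feature is at most $4\sqrt{\pi G}$, in any dimension. The constant is optimal, and we find the exact trade-off curve in every dimension. For the least-squares discriminator, we also determine the worst downstream loss of each individual representation and classifier within a factor $\sqrt{2\pi}$. In contrast, unrestricted discriminators saturate on continuous feature extractors, and Lipschitz discriminators lose a factor of order $\sqrt d$.

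## 1 Introduction

Contrastive learning (CL) trains a feature extractor without labels and then fits a linear classifier to the frozen features. Guarantees that robustness survives the second phase usually start from a *local* quantity, which evaluates the attack on each example separately [2, 3, 4].

Tran et al. [1] propose an additional *global* quantity: the largest divergence that an attack can create between the benign and adversarial feature distributions. Their theory uses unrestricted $f$-divergences, and they justify their estimator by assuming a very expressive discriminator. Their experiments, however, use a discriminator with a single layer.

Such a discriminator seems far too weak. Its value is zero whenever the two distributions have the same mean. Even equality of the distributions seems insufficient, since an attack can exchange two classes. This leads to our question: *if a single-layer discriminator fails against every attack, how far can an attack still move individual features?*

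The answer rests on the adversary's freedom to leave examples untouched. It can fix a direction and carry out only those movements that advance along it. The movements then no longer cancel.

Our contributions are the following.

- We bound local sensitivity by the single-layer global divergence, with no dependence on the dimension, the number of classes or the Lipschitz constant of the extractor (Theorem 4.1). For normalized features we find the **exact** trade-off at every sensitivity level and in every dimension (Theorem 4.3).
- We bound the second-phase adversarial loss using the benign InfoNCE loss and this divergence (Theorem 4.5). We then characterize, up to a universal constant, what the least-squares divergence guarantees for **each** representation and classifier (Theorem 4.7).
- We show that unrestricted and Lipschitz discriminators, the two usual alternatives, give no comparable guarantee (Theorem 4.9).

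## 2 Related work

### 2.1 Robust representations

**Local guarantees.** Zou and Liu [2] bound downstream adversarial risk by an adversarial contrastive risk. Nern et al. [3] bound the excess adversarial loss of a linear classifier by a weight norm times the expected worst-case feature displacement. Liu et al. [4] give a related bound and observe that the shift of the feature distribution is a *lower* bound on the displacement. We prove an inequality in the opposite direction. Garg et al. [5] study the sensitivity of features normalized to unit variance, a normalization that also appears in our results.

**Global guarantees.** Besides [1], the closest work is that of Bashivan et al. [6], who train a discriminator between benign and adversarial features. Their bound comes from domain adaptation and keeps a joint-error term that the divergence does not control. Our bounds have no such term. Zhu et al. [7] show that large worst-case mutual information is necessary for downstream robustness.

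Outside the adversarial setting, Zhao et al. [8] obtain a sharp dimension-free bound on the misalignment of two views from a Gaussianity test. Their extremal laws are rotation invariant, as ours are in the limit. Their test, however, is applied to a statistic of the pair. To our knowledge, no earlier result bounds pointwise adversarial sensitivity by the value of an unpaired, label-free linear discriminator.

### 2.2 Restricted discriminators and proof techniques

It is known that linear discriminators match means [9] and that the linear $\chi^2$ discriminator computes a Mahalanobis distance [10]. We study what changes when the value is maximized over attacks.

Several of our tools are classical. Averaging over a random direction is the device behind the little Grothendieck theorem [11]. Lemma A.2 is a cap-symmetrization argument for the spherical tubes studied by Hotelling [12]. The formula in Theorem 4.7 resembles the dual of Wasserstein robust optimization with a learned cost [13]. The dimension loss in Theorem 4.9 is related to the lower bounds for dominated $\ell_1$ metrics in [14].

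## 3 Problem Formulation and Notions

Let $(X,Y)$ be a labeled example in $\mathbb R^n\times\mathcal Y$, with $\mathcal Y$ finite. Let $B_\epsilon(x)$ be the closed ball of radius $\epsilon>0$ in any fixed norm. A *feature extractor* is a continuous map $f$ from $\mathbb R^n$ to the closed Euclidean unit ball $\mathbb B^d$, where $d\ge2$. It is *normalized* if its values lie on the sphere $\mathbb S^{d-1}$. We write
$$Z=f(X),\qquad \Sigma=\operatorname{Cov}(Z),\qquad S_x=f(B_\epsilon(x)).$$
Each $S_x$ is compact and connected. As in [1], $\mathcal A$ is the set of all stochastic maps $\mathbf a$ that send each $x$ into $B_\epsilon(x)$. The laws of $f(X)$ and $f(\mathbf a(X))$ are $q$ and $q^{\mathbf a}$.

**Local sensitivity.** For a matrix $A$ with $d$ columns, define
$$m_A(f)=\mathbb E\max_{z'\in S_X}\|A(z'-Z)\|,\qquad m(f)=m_I(f)\in[0,2].$$

**Global divergences.** Let $\psi(u)=\log\frac{2}{1+e^{-u}}$. With $T(z)=\langle w,z\rangle+b$ ranging over affine functions, define
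$$G_{JS}(f)=\sup_{\mathbf a\in\mathcal A}\sup_T\Big\{\tfrac12\mathbb E_{q^{\mathbf a}}\psi(T)+\tfrac12\mathbb E_q\psi(-T)\Big\},\tag{1}$$
$$G_v(f)=\sup_{\mathbf a\in\mathcal A}\sup_T\Big\{2\mathbb E_{q^{\mathbf a}}T-2\mathbb E_qT-\mathbb E_qT^2\Big\}.\tag{2}$$
The expression in (1) is the GAN objective of [1] for a logistic discriminator with one layer. If $T$ ranged over all bounded measurable functions, the inner suprema would be the Jensen–Shannon divergence $D_{JS}$ and the $\chi^2$-divergence $D_v$ used in [1].

**Losses.** A positive pair $(X,X^+)$ consists of two independent draws from the same class $Y$. The $K$ negatives are independent copies of $X$. Writing $Z^+$ and $Z_k^-$ for their features, the benign InfoNCE loss with parameters $\tau,\beta>0$ is
$$\mathcal L^{\rm un}(f)=-\mathbb E\log\frac{e^{\langle Z,Z^+\rangle/\tau}}{e^{\langle Z,Z^+\rangle/\tau}+\frac\beta K\sum_{k=1}^Ke^{\langle Z,Z_k^-\rangle/\tau}}.$$
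Replacing $X^+$ by $\mathbf a(X^+)$ gives $\mathcal L^{\rm un}(f,\mathbf a)$. Let $\ell_W(z,y)$ be the cross-entropy of the logits $Wz/\tau$, and put
$$\mathcal L^{\rm sup}(f,W)=\mathbb E\,\ell_W(Z,Y),\qquad \mathcal L^{\rm adv}(f,W)=\mathbb E\max_{z'\in S_X}\ell_W(z',Y).$$
By Jensen's inequality, the square-root adversarial loss of [1] is at most $(\mathcal L^{\rm adv})^{1/2}$.

Throughout, $U$ is uniform on $\mathbb S^{d-1}$ and independent of the data, and
$$\kappa_d=\sqrt d\;\mathbb E(U_1)_+ .$$
We have $(2\pi)^{-1/2}\le\kappa_d\le\frac12$ and $\kappa_d\to(2\pi)^{-1/2}$ as $d\to\infty$.

## 4 Proposed Framework

### 4.1 Theory Development

All proofs are in the Appendix. We begin with the passage from global to local.

**Theorem 4.1.** *Let $f$ be a feature extractor and $A$ a matrix with $d$ columns.*

*i) We have* $\;m_A(f)^2\le 8\kappa_d^{-2}\,G_{JS}(f)\;\mathbb E\max_{z'\in S_X}\|Az'\|^2$.

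*ii) If $G_v(f)<\infty$, then* $\;m_A(f)^2\le\kappa_d^{-2}\,G_v(f)\operatorname{tr}(A\Sigma A^\top)$.

*In particular,*
$$m(f)\le4\sqrt{\pi G_{JS}(f)}\qquad\text{and}\qquad m(f)\le\sqrt{2\pi G_v(f)}.\tag{3}$$

**Remark 4.2.** Along a random direction, an attack can shift the mean by order $m(f)/\sqrt d$. The features themselves spread by at most order $1/\sqrt d$ along that direction. The discriminator responds to the ratio, so the dimension cancels.

We next find the smallest divergence compatible with a given sensitivity. For $r\in[0,2]$, let $\alpha(r)=2\arcsin(r/2)$ and
$$V_r=\max_{0\le u\le\alpha(r)}\,(U_1\cos u+U_2\sin u).$$
This is the largest projection, on a random direction, of a great-circle arc whose chord has length $r$. Define
$$J_d(r)=\sup_{\lambda\ge0,\;b\in\mathbb R}\Big\{\tfrac12\mathbb E\psi(\lambda V_r+b)+\tfrac12\mathbb E\psi(-\lambda U_1-b)\Big\},\tag{4}$$
which is a concave maximization in two scalar variables.

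**Theorem 4.3.** *Fix $d\ge2$ and $r\in[0,2]$. Over all data distributions and normalized extractors with $m(f)=r$,*
$$\inf G_{JS}(f)=J_d(r),\qquad \inf G_v(f)=\kappa_d^2\Big(\frac r2+\arcsin\frac r2\Big)^2 .$$
*The function $J_d$ is convex, and $J_d(r)=(1+o(1))\,\kappa_d^2r^2/8$ as $r\to0$. Hence the constants in Theorem 4.1 are optimal in every dimension, and those in (3) are the best dimension-free constants.*

**Remark 4.4.** The proof identifies how to hide sensitivity most effectively. Spread the features uniformly, give all examples the same sensitivity, and map each ball onto a randomly oriented arc. Concentrating the sensitivity on a few examples does not help.

We now turn to the second phase. Let $p_{\min}>0$ be the smallest class probability.

**Theorem 4.5.** *Every feature extractor satisfies the following.*

*i) For linear probing,*
$$\inf_W\mathcal L^{\rm adv}(f,W)\le\mathcal L^{\rm un}(f)+\log\frac1{\beta p_{\min}}+\frac{e^{2/\tau}}K+\frac8\tau\sqrt{\pi G_{JS}(f)} .$$

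*ii) If $G_v(f)<\infty$, then for every $W$,*
$$\mathcal L^{\rm adv}(f,W)\le\mathcal L^{\rm sup}(f,W)+\frac2\tau\sqrt{\pi\,G_v(f)\operatorname{tr}(W\Sigma W^\top)} .$$

*iii) For every attack,* $\;|\mathcal L^{\rm un}(f,\mathbf a)-\mathcal L^{\rm un}(f)|\le m(f)/\tau\le\frac4\tau\sqrt{\pi G_{JS}(f)}$.

**Remark 4.6.** The first three terms in i) form a standard bound on the benign loss, of the type in [15, 16]. The last term is the new part. In ii), the variance of the benign logits replaces the weight norm of [3]. Part iii) shows that the benign loss and the global term together control the adversarial InfoNCE loss.

Theorem 4.3 is sharp over all representations, but one might hope to do better for a particular representation and classifier. Fix a finitely supported law $P$ of $(Z,Y)$ on $\mathbb B^d\times\mathcal Y$ with $\Sigma$ invertible. Fix also a bounded loss $\ell(z,y)$ that is upper semicontinuous in $z$. One example is the 0–1 loss of a classifier with continuous scores, with ties counted as errors. For $t>0$, let
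$$\operatorname{Gap}(t)=\sup\;\mathbb E\Big[\max_{z'\in S_X}\ell(z',Y)-\ell(Z,Y)\Big].$$
The supremum is over all data distributions and extractors with $(f(X),Y)\sim P$ and $G_v(f)\le t^2$. Thus $\operatorname{Gap}(t)$ is the best bound that can follow from the benign features and the divergence. Define also
$$\operatorname{Cert}(t)=\inf_{A\in\mathbb R^{d\times d}}\Big\{\mathbb E_P\max_{z'\in\mathbb B^d}\big[\ell(z',Y)-\ell(Z,Y)-\|A(z'-Z)\|\big]+t\sqrt{\operatorname{tr}(A\Sigma A^\top)}\Big\}.$$

**Theorem 4.7.** *For all such $P$, $\ell$ and $t$,*
$$\operatorname{Cert}(t)\le\operatorname{Gap}(t)\le\kappa_d^{-1}\operatorname{Cert}(t)\le\sqrt{2\pi}\,\operatorname{Cert}(t).$$
*The factor $\kappa_d^{-1}$ cannot be reduced in any dimension.*

**Remark 4.8.** For the 0–1 loss, $\operatorname{Cert}$ is a soft-margin objective. Each correctly classified feature pays $(1-\text{distance to an error})_+$, with distance measured in the best Mahalanobis metric. Up to a universal constant, the least-squares divergence therefore protects a classifier exactly to the extent that it has a margin in some such metric.

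Finally, we compare with the two usual alternatives. Here $\mathsf W_1$ is the Euclidean Wasserstein distance.

**Theorem 4.9.** *i) If $m(f)>0$, then $\sup_{\mathbf a}D_v(q^{\mathbf a},q)=\infty$. If $S_X\ne\{Z\}$ almost surely, then $\sup_{\mathbf a}D_{JS}(q^{\mathbf a},q)=\log2$.*

*ii) For every $d\ge2$, there are a data distribution and a normalized extractor with*
$$m(f)=2\qquad\text{and}\qquad\sup_{\mathbf a}\mathsf W_1(q^{\mathbf a},q)\le\frac2{\sqrt{d-1}}.$$
*For this extractor, the value of (1) over all $L$-Lipschitz functions $T$ is at most $L/\sqrt{d-1}$.*

**Remark 4.10.** By i), the bounds of [1] that contain $\max_{\mathbf a}D_v$ are vacuous for every continuous extractor with nonzero sensitivity. Restricting the discriminator, as their experiments do, makes the global term informative. By ii), every feature can be movable to its antipode while a Lipschitz discriminator of any depth sees almost nothing.

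### 4.2 Practical Implications

**The discriminator.** The first inequality in (3) holds for any class that contains the linear functions with $\|w\|\le\sqrt d$, since its proof uses no others. By Theorem 4.9, this order of the weight norm is necessary.

**Mini-batches.** Theorem 4.3 applies to empirical distributions. For a normalized extractor, let $\widehat G_{JS}$ and $\widehat m$ be computed on an i.i.d. batch. Convexity gives $\mathbb E\widehat G_{JS}\ge\mathbb EJ_d(\widehat m)\ge J_d(m(f))$ at every batch size.

**Joint attacks.** In [1], a single attack maximizes the InfoNCE loss plus $\lambda>0$ times the discriminator value. Suppose the population maximum equals $\mathcal L^{\rm un}(f)+E$. Theorem 4.5 iii) gives $\lambda G_{JS}(f)\le E+m(f)/\tau$. Combining this with (3) yields
$$m(f)\le\frac{16\pi}{\lambda\tau}+4\sqrt{\pi E/\lambda}.$$

These statements concern exact maxima. A gradient-based attack gives only a lower estimate of the divergence, so it does not by itself provide a verified certificate.

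## 5 Examples

We report no experiments. Three exact examples show the role of each ingredient.

**One attack is not enough.** Let $X=\pm\epsilon/2$ with equal probabilities and different labels, and let $f(\pm\epsilon/2)=\pm e_1$. Given $W$, send each example to whichever of the two points has the larger loss. At $e_1$, one label has loss at least $\log2$. The square-root adversarial loss is therefore at least $\frac12\sqrt{\log2}$ for every $W$.

Now take $W$ with rows $\pm se_1^\top$ and let $s\to\infty$. The benign loss tends to zero, and the attack swaps the two points, so every divergence vanishes. Thus the multiplicative bound for a single attack in [1, Theorem 4.1] fails as stated. Our proofs use no result from [1].

**The local term does not control the global term.** For $0<\eta\le1$, put $f_\eta=(\eta f,\sqrt{1-\eta^2\|f\|^2})$. This normalized extractor carries the same information as $f$, yet $m(f_\eta)\le3\eta$. Its global divergences are at least those of $f$, since affine functions of $f$ are affine functions of $f_\eta$.

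**Logit variance versus weight norm.** Replace $f=(f_1,f_2)$ by $(f_1,\eta f_2)$ and divide the second column of $W$ by $\eta$. The classifier and the bound in Theorem 4.5 ii) do not change. If $f_1$ has positive sensitivity and that column is nonzero, the product $\|W\|\,m(f)$ used in local bounds diverges as $\eta\to0$.

## 6 Conclusion

A single-layer discriminator says little about one attack, but its worst case over attacks controls the features of individual examples. We found the exact form of this control and characterized its downstream value for the least-squares discriminator. We leave open a comparable instance-wise characterization for the logistic discriminator, as well as guarantees under approximate attacks.

## References

[1] L. Tran, N. N. Tran, H. Phan, A. Bui, T. Pham, T. Tran, D. Phung, T. Le. Generalization bounds for robust contrastive learning: From theory to practice. arXiv:2311.09671.

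[2] X. Zou, W. Liu. Generalization bounds for adversarial contrastive learning. *JMLR* 24, 2023.

[3] L. F. Nern, H. Raj, M. Georgi, Y. Sharma. On transfer of adversarial robustness from pretraining to downstream tasks. arXiv:2208.03835.

[4] M. Liu, Z. Huang, H. Li, Y. Kim, Y. Xing. How to enhance downstream adversarial robustness (almost) without touching the pre-trained foundation model? arXiv:2504.10850.

[5] S. Garg, V. Sharan, B. H. Zhang, G. Valiant. A spectral view of adversarially robust features. *NeurIPS*, 2018.

[6] P. Bashivan et al. Adversarial feature desensitization. *NeurIPS*, 2021.

[7] S. Zhu, X. Zhang, D. Evans. Learning adversarially robust representations via worst-case mutual information maximization. *ICML*, 2020.

[8] R. Zhao, Y. Chen, J. Zhang, Z. Zou, T. Che. Shared Gaussianization: What Gaussian regularizers certify about contrastive learning, and what they miss. arXiv:2610.10299.

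[9] S. Liu, O. Bousquet, K. Chaudhuri. Approximation and convergence properties of generative adversarial learning. *NeurIPS*, 2017.

[10] Y. Mroueh, T. Sercu. Fisher GAN. *NeurIPS*, 2017.

[11] G. Pisier. Grothendieck's theorem, past and present. *Bull. AMS* 49, 2012.

[12] H. Hotelling. Tubes and spheres in $n$-spaces, and a class of statistical problems. *Amer. J. Math.* 61, 1939.

[13] J. Blanchet, Y. Kang, K. Murthy, F. Zhang. Data-driven optimal transport cost selection for distributionally robust optimization. *Winter Simulation Conference*, 2019.

[14] J. Matoušek, Y. Rabinovich. On dominated $\ell_1$ metrics. *Israel J. Math.* 123, 2001.

[15] N. Saunshi, O. Plevrakis, S. Arora, M. Khodak, H. Khandeparkar. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.

[16] Y. Wang, Q. Zhang, Y. Wang, J. Yang, Z. Lin. Chaos is a ladder: A new theoretical understanding of contrastive learning via augmentation overlap. *ICLR*, 2022.

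[17] M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.

## Appendix

### A.1 Preliminaries

For a standard Gaussian vector $g\in\mathbb R^d$, polar decomposition gives $(2\pi)^{-1/2}=\mathbb E\|g\|\;\mathbb E(U_1)_+$. The lower bound and the limit for $\kappa_d$ follow from $\mathbb E\|g\|\le\sqrt d$ and $\mathbb E\|g\|/\sqrt d\to1$. The upper bound follows from $\mathbb E|U_1|\le d^{-1/2}$.

The function $\psi$ is increasing, concave and 1-Lipschitz. With $u_-=\max(-u,0)$, it satisfies
$$\psi(u)=\frac u2-\log\cosh\frac u2,\qquad \frac u2-\frac{u^2}8\le\psi(u)\le\log2-u_- .\tag{5}$$

By the measurable maximum theorem, a continuous function of $(x,x')$ has a Borel maximizer over $x'\in B_\epsilon(x)$. Put $H(w)=\max_{z'\in S_X}\langle w,z'\rangle$. Exchanging the suprema in (1) and (2), and optimizing $b$ in (2), gives
$$G_{JS}(f)=\sup_{w,b}\ \tfrac12\mathbb E\big[\psi(H(w)+b)+\psi(-\langle w,Z\rangle-b)\big],\tag{6}$$
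$$G_v(f)=\sup_w\ \Big\{2\mathbb E\big[H(w)-\langle w,Z\rangle\big]-w^\top\Sigma w\Big\}.\tag{7}$$

**Lemma A.1.** *Given continuous paths $\gamma_1,\dots,\gamma_N:[0,1]\to\mathbb B^d$, there are distinct points $x_j$ and an extractor $f$ with $f(x_j)=\gamma_j(0)$ and $S_{x_j}=\gamma_j([0,1])$. If the paths lie on the sphere, $f$ can be chosen normalized.*

*Proof.* In the input norm, choose a unit vector $e$ and a linear functional $\xi$ of dual norm one with $\xi(e)=1$. Put $x_j=3j\epsilon e$. Then $\xi(B_\epsilon(x_j))=[3j\epsilon-\epsilon,\,3j\epsilon+\epsilon]$, and these intervals are disjoint. Define $h(3j\epsilon+u)=\gamma_j(|u|/\epsilon)$ for $|u|\le\epsilon$. The ball and the sphere are path connected, so $h$ extends continuously to $\mathbb R$ with values in the required set. Take $f=h\circ\xi$. ∎

### A.2 Proof of Theorem 4.1

All quantities depend on $A$ only through $A^\top A$, so we may assume that $A$ is $d\times d$. Let $Z'\in S_X$ attain the maximum in the definition of $m_A$, and put
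$$M=\max\{\langle U,AZ\rangle,\langle U,AZ'\rangle\}=\langle U,AZ\rangle+\langle U,A(Z'-Z)\rangle_+ .$$
Averaging over $U$ gives $\mathbb EM=\kappa_dm_A/\sqrt d$.

Replacing $U$ by $-U$ shows that the maximum and the minimum of the two projections have the same second moment. With $\rho^2=\mathbb E\max_{z'\in S_X}\|Az'\|^2$, it follows that
$$\mathbb EM^2=\frac{\mathbb E\|AZ\|^2+\mathbb E\|AZ'\|^2}{2d}\le\frac{\rho^2}d .$$

Take $w=\lambda A^\top U$ with $\lambda\ge0$, and take $b=0$. Then $H(w)\ge\lambda M$. Averaging the objectives in (6) and (7) over $U$ and using (5), we obtain
$$G_{JS}\ge\frac{\lambda\kappa_dm_A}{4\sqrt d}-\frac{\lambda^2\rho^2}{8d},\qquad G_v\ge\frac{2\lambda\kappa_dm_A}{\sqrt d}-\frac{\lambda^2\operatorname{tr}(A\Sigma A^\top)}d .$$
Optimizing $\lambda$ proves i) and ii).

For $A=I$ we have $\rho\le1$ and $\operatorname{tr}\Sigma\le1$, which gives (3). For the first inequality in (3), it suffices to take $\|w\|=\lambda=\kappa_dm(f)\sqrt d\le\sqrt d$. ∎

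### A.3 Proof of Theorem 4.3

We first show that an arc is the least visible perturbation set.

**Lemma A.2.** *Let $S\subset\mathbb S^{d-1}$ be compact and connected, let $z\in S$, and let $r=\max_{z'\in S}\|z'-z\|$. Then $\max_{z'\in S}\langle U,z'\rangle$ stochastically dominates $V_r$.*

*Proof.* Rotate so that $z=e_1$. By connectedness, for each $u\in[0,\alpha(r)]$ the set $S$ contains a point $(\cos u,\,v_u\sin u)$ with $v_u\in\mathbb S^{d-2}$.

Condition on $U_1=c$ and write $U=(c,\sqrt{1-c^2}\,U')$, where $U'$ is uniform on $\mathbb S^{d-2}$. Fix $s\in\mathbb R$ and define
$$E_u=\big\{c\cos u+\sqrt{1-c^2}\,U_1'\sin u>s\big\}.$$
The variables $\langle U',v_u\rangle$ and $U'_1$ have the same law. Therefore
$$\Pr\Big(\max_{z'\in S}\langle U,z'\rangle>s\ \Big|\ U_1=c\Big)\ge\sup_u\Pr(E_u).$$

Since $\sin u\ge0$, each $E_u$ has the form $\{U_1'>a_u\}$ with $a_u\in[-\infty,\infty]$. Hence
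$$\sup_u\Pr(E_u)=\Pr\Big(\bigcup_uE_u\Big)=\Pr(V_r>s\mid U_1=c).$$
Integrating over $c$ completes the proof. ∎

Next we show that it is best to give all examples the same sensitivity. Let $F(\lambda,b,r)$ denote the objective in (4).

**Lemma A.3.** *We have $\sqrt d\,\mathbb EV_r=\kappa_d\big(r/2+\arcsin(r/2)\big)$. The supremum in (4) may be restricted to $b\le0$. For $\lambda\ge0$ and $b\le0$, the function $F(\lambda,b,\cdot)$ is convex on $[0,2]$.*

*Proof.* Write $(U_1,U_2)=R(\cos\Phi,\sin\Phi)$, where $\Phi$ is uniform on the circle and independent of $R\ge0$. Put $\alpha=\alpha(r)$. Then $V_r=R\cos\Theta$, where $\Theta$ is the circular distance from $\Phi$ to $[0,\alpha]$. The variable $\Theta$ has mass $\alpha/(2\pi)$ at zero and density $1/\pi$ on $(0,\pi-\alpha/2)$. So, for smooth $g$,
$$\mathbb E[g(V_r)\mid R]=\frac{\alpha}{2\pi}g(R)+\frac1\pi\int_0^{\pi-\alpha/2}g(R\cos u)\,du.\tag{8}$$
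Taking $g(v)=v$ and using $\mathbb E(U_1)_+=\mathbb ER/\pi$ proves the first claim.

The function $F$ is concave in $b$. Since $V_r\ge U_1$ and $\psi'$ is decreasing,
$$2\,\partial_bF(\lambda,0,r)\le\mathbb E\psi'(\lambda U_1)-\mathbb E\psi'(-\lambda U_1)=0.$$
This proves the second claim.

For the third claim, take $g(v)=\psi(\lambda v+b)$ and put $c=\cos(\alpha/2)=\sqrt{1-r^2/4}$. For $r<2$ we have $d\alpha/dr=1/c$, so (8) gives
$$2\pi\frac{d}{dr}\mathbb E[g(V_r)\mid R]=\frac{g(R)-g(-Rc)}c=\frac{g(R)-g(Rc)}c+R\int_0^1\big[g'(Rcs)+g'(-Rcs)\big]\,ds.$$
The first term on the right is nonincreasing in $c$, because $g$ is nondecreasing. For the second term, direct calculation gives
$$g'(v)+g'(-v)=\lambda\Big(1-\frac{\sinh b}{\cosh b+\cosh\lambda v}\Big),$$
which is nonincreasing in $v\ge0$ when $b\le0$. As $c$ decreases with $r$, the derivative is nondecreasing in $r$. Averaging over $R$ gives convexity on $[0,2)$, and continuity extends it to $r=2$. ∎

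In particular, $J_d$ is convex, being a supremum of convex functions.

**Lower bounds.** Let $f$ be normalized and put $r_X=\max_{z'\in S_X}\|z'-Z\|$, so that $\mathbb Er_X=r$. Take $w=\lambda U$ in (6), with $\lambda\ge0$ and $b\le0$. Given $X$, the variable $\langle U,Z\rangle$ has the law of $U_1$. Lemmas A.2 and A.3, together with Jensen's inequality, give
$$G_{JS}(f)\ge\mathbb E\,F(\lambda,b,r_X)\ge F(\lambda,b,r).$$
Hence $G_{JS}(f)\ge J_d(r)$.

The map $r\mapsto\mathbb EV_r$ is also convex. The same argument applied to (7) gives $G_v(f)\ge2\lambda\mathbb EV_r-\lambda^2/d$. Optimizing $\lambda$ yields $G_v(f)\ge d(\mathbb EV_r)^2$, which is the claimed value.

**Matching construction.** Choose orthogonal matrices $O_1,O_2,\dots$ whose empirical distributions converge weakly to Haar measure. By the Arzelà–Ascoli theorem, their averages converge uniformly over any bounded equi-Lipschitz family of functions. Apply Lemma A.1 to the arcs
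$$\gamma_j(s)=O_j\big(\cos(s\alpha(r)),\,\sin(s\alpha(r)),\,0,\dots,0\big),\qquad j\le N,\tag{9}$$
and give the points $x_j$ equal weights. The resulting extractor $f_N$ has $m(f_N)=r$.

As $N\to\infty$, we have $\Sigma\to I/d$. Moreover, $\mathbb E[H(w)-\langle w,Z\rangle]\to\mathbb EV_r$ uniformly over unit vectors $w$. By (7), $G_v(f_N)\to d(\mathbb EV_r)^2$.

The objective in (6) converges to $F(\|w\|,b,r)$ uniformly on compact sets. It remains to exclude large parameters. By (5), this objective is at most $\log2-\frac12\Xi_N(w,b)$, where
$$\Xi_N(w,b)=\mathbb E(H(w)+b)_-+\mathbb E(\langle w,Z\rangle+b)_+ .$$
The function $\Xi_N$ is positively homogeneous. On the unit sphere of $\mathbb R^{d+1}$, it converges uniformly to the continuous function
$$\Xi(w,b)=\mathbb E(\|w\|V_r+b)_-+\mathbb E(\|w\|U_1+b)_+ .$$
This limit is positive on the sphere:

- If $w=0$, it equals $|b|$.
- If $w\ne0$ and $b>-\|w\|$, the second term is positive.
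- If $w\neq 0$ and $b\le-\|w\|$, the first term is positive, because $\Pr(V_r<1)>0$.

So for all large $N$, the objective in (6) is negative outside one fixed compact set. It is zero at the origin. Therefore $\limsup_NG_{JS}(f_N)\le J_d(r)$.

**Small $r$.** Applying Theorem 4.1 to $f_N$ gives $J_d(r)\ge\kappa_d^2r^2/8$. For the reverse bound, put
$$T=\lambda U_1+b,\qquad \delta=V_r-U_1\in[0,r],\qquad C(\lambda,b)=\mathbb E\log\cosh(T/2).$$
Concavity of $\psi$ and (5) give
$$F(\lambda,b,r)\le\tfrac\lambda2\,\mathbb E[\delta\,\psi'(T)]-C(\lambda,b).$$

Fix a small $\eta>0$. The function $C$ is convex, nonnegative and zero only at the origin. Hence there is $c_\eta>0$ with $C(\lambda,b)\ge c_\eta\|(\lambda,b)\|$ whenever $\|(\lambda,b)\|\ge\eta$. For $r\le2c_\eta$, this makes $F\le0$ in that region.

When $\|(\lambda,b)\|<\eta$, we have $\psi'(T)\le\frac12+O(\eta)$ and $C\ge(1-O(\eta))\lambda^2/(8d)$. Since $\mathbb E\delta=\mathbb EV_r$, maximizing over $\lambda$ gives
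$$J_d(r)\le(1+O(\eta))\,d(\mathbb EV_r)^2/8\qquad\text{for }r\le2c_\eta .$$
Finally, $\sqrt d\,\mathbb EV_r\sim\kappa_dr$ as $r\to0$. Letting $\eta\to0$ proves the asymptotic formula.

Optimality of the constants follows by taking $A=I$ and $f=f_N$, with $N\to\infty$ and then $r\to0$. For (3), also let $d\to\infty$. ∎

### A.4 Proof of Theorem 4.5

**i)** Let $W$ have rows $\mu_c=\mathbb E[Z\mid Y=c]$. Put
$$\zeta_k=e^{\langle Z,Z_k^-\rangle/\tau},\qquad \bar\zeta=\frac1K\sum_k\zeta_k,\qquad \zeta=\mathbb E[\zeta_1\mid Z].$$
Dropping the positive term from the InfoNCE denominator gives
$$\mathcal L^{\rm un}(f)\ge\log\beta+\mathbb E\big[-\langle Z,\mu_Y\rangle/\tau+\log\bar\zeta\,\big].$$

Apply $\log s\ge(s-1)-(s-1)^2/s$ with $s=\bar\zeta/\zeta$. Since $e^{-1/\tau}\le\zeta_k\le e^{1/\tau}$,
$$\mathbb E[\log\bar\zeta\mid Z]\ge\log\zeta-\frac{e^{1/\tau}\operatorname{Var}(\zeta_1\mid Z)}{K\zeta}\ge\log\zeta-\frac{e^{2/\tau}}K .$$
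Jensen's inequality within each class gives $\zeta\ge p_{\min}\sum_ce^{\langle Z,\mu_c\rangle/\tau}$. Consequently,
$$\mathcal L^{\rm sup}(f,W)\le\mathcal L^{\rm un}(f)-\log(\beta p_{\min})+e^{2/\tau}/K.$$
As $\|\mu_c\|\le1$, the loss $\ell_W(\cdot,y)$ is $2/\tau$-Lipschitz. Thus $\mathcal L^{\rm adv}\le\mathcal L^{\rm sup}+2m(f)/\tau$, and (3) finishes the proof.

**ii)** Cross-entropy is $\sqrt2$-Lipschitz in the logits. Hence $\mathcal L^{\rm adv}\le\mathcal L^{\rm sup}+\sqrt2\,m_W(f)/\tau$. Apply Theorem 4.1 ii).

**iii)** The InfoNCE integrand is $1/\tau$-Lipschitz in $Z^+$, and $X^+$ has the law of $X$. This gives the first inequality, and (3) gives the second. ∎

### A.5 Proof of Theorem 4.7

**Upper bound.** Let $I(A)$ be the expectation in the definition of $\operatorname{Cert}$. Choosing $z'=Z$ shows that $I(A)\ge0$. For every admissible extractor, Theorem 4.1 ii) bounds the excess loss by
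$$I(A)+m_A(f)\le I(A)+\kappa_d^{-1}t\sqrt{\operatorname{tr}(A\Sigma A^\top)}.$$
Since $\kappa_d^{-1}\ge1$, taking the infimum over $A$ proves the upper bound.

**Reduction to couplings.** Let $\mathcal Q$ be the set of laws of $(Z,Y,Z')$ with $(Z,Y)\sim P$ and $Z'\in\mathbb B^d$. This set is convex and weakly compact. Put $\mathcal W=\{w:w^\top\Sigma w=1\}$, which is compact, and define
$$g(Q)=\mathbb E_Q[\ell(Z',Y)-\ell(Z,Y)],\qquad h_Q(w)=\mathbb E_Q\langle w,Z'-Z\rangle_+ .$$
Call $Q$ *feasible* if $h_Q\le t$ on $\mathcal W$. We claim that $\operatorname{Gap}(t)\ge g(Q)$ for every feasible $Q$.

Suppose first that $Q$ has finitely many atoms $(z_j,y_j,z_j')$. Apply Lemma A.1 to the segments from $z_j$ to $z_j'$, and give $x_j$ the label and weight of its atom. Then $(f(X),Y)\sim P$, and the excess loss is at least $g(Q)$. By (7),
$$G_v(f)=\sup_{s\ge0,\ w\in\mathcal W}\{2s\,h_Q(w)-s^2\}\le t^2 .$$

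For general $Q$, replace each of the finitely many conditional laws of $Z'$ by the empirical law of $N$ independent draws. Call the result $Q_N$. Almost surely, $g(Q_N)\to g(Q)$. Also $h_{Q_N}\to h_Q$ uniformly on $\mathcal W$, because these functions are 2-Lipschitz. Mix $Q_N$, with weight $t/\max(t,\max_{\mathcal W}h_{Q_N})\to1$, with the law under which $Z'=Z$. The mixtures are feasible and finitely supported, and their values of $g$ tend to $g(Q)$. This proves the claim.

**Duality.** For a finitely supported nonnegative measure $\nu$ on $\mathcal W$, let
$$\Lambda(Q,\nu)=g(Q)+\int\big(t-h_Q(w)\big)\,d\nu(w).$$
The infimum over $\nu$ equals $g(Q)$ if $Q$ is feasible, and equals $-\infty$ otherwise.

Sion's theorem [17] states that $\sup_Q\inf_\nu\Lambda=\inf_\nu\sup_Q\Lambda$ under the following conditions:

- Both domains are convex subsets of topological vector spaces, and the first is compact.
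- $\Lambda$ is upper semicontinuous and quasiconcave in $Q$.
- $\Lambda$ is lower semicontinuous and quasiconvex in $\nu$.

Here $\Lambda$ is affine in each argument, weakly upper semicontinuous in $Q$, and continuous in $\nu$ for the total variation norm. The claim above therefore gives
$$\operatorname{Gap}(t)\ge\inf_\nu\sup_Q\Lambda(Q,\nu).$$

Given $\nu$ of total mass $a$, choose $A$ with $A^\top A=a\int ww^\top d\nu(w)$. Then $\operatorname{tr}(A\Sigma A^\top)=a^2$. By the Cauchy–Schwarz inequality, $\int\langle w,\Delta\rangle_+d\nu(w)\le\|A\Delta\|$ for every $\Delta\in\mathbb R^d$. Choosing $Z'$ to attain the maximum in $I(A)$, we get
$$\sup_Q\Lambda(Q,\nu)\ge I(A)+ta\ge\operatorname{Cert}(t).$$
This proves the lower bound.

**Optimality of the factor.** Let $Z$ be uniform on the $2d$ points $\pm e_i/2$, and give each point $z_y$ its own label $y$. Take $\ell(z,y)=\|z-z_y\|$ and $t=\kappa_d$. Then $\Sigma=I/(4d)$, and the choice $A=I$ gives $\operatorname{Cert}(t)\le\kappa_d/2$.

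The coupling $Z'=Z+U/2$ has $h_Q=\kappa_d$ on $\mathcal W$ and $g(Q)=\frac12$. Hence $\operatorname{Gap}(t)\ge\frac12\ge\kappa_d^{-1}\operatorname{Cert}(t)$. ∎

### A.6 Proof of Theorem 4.9

**i)** For each coordinate $i$, choose a countable dense set $D_i\subset\mathbb R$ that contains no atom of $Z_i$. The set $\mathcal N=\bigcup_i\{z:z_i\in D_i\}$ satisfies $q(\mathcal N)=0$.

If $S_x$ is not a single point, then one of its coordinate projections is a nondegenerate interval. So $S_x$ meets $\mathcal N$. Enumerate the pairs $(i,s)$ with $s\in D_i$. For each $x$, take the first pair with $\min_{x'\in B_\epsilon(x)}|f_i(x')-s|=0$ and move to a Borel minimizer. Leave $x$ fixed if there is no such pair. This attack satisfies
$$q^{\mathbf a}(\mathcal N)\ge\Pr(S_X\ne\{Z\}).$$
If this probability is positive, then $q^{\mathbf a}\not\ll q$ and $D_v=\infty$. If it equals one, then the two laws are mutually singular and $D_{JS}=\log2$.

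**ii)** Let $\gamma(u)=O(\cos u,\sin u,0,\dots,0)$ for $0\le u\le\pi$, with $O$ Haar distributed. Given $\gamma(u)$, the velocity $\gamma'(u)$ is a uniform unit vector in a space of dimension $d-1$. For every smooth 1-Lipschitz function $g$ on $\mathbb R^d$, we therefore have
$$\mathbb E\Big[\max_ug(\gamma(u))-g(\gamma(0))\Big]\le\int_0^\pi\mathbb E\langle\nabla g(\gamma(u)),\gamma'(u)\rangle_+\,du\le\frac{\pi}{2\sqrt{d-1}}.$$
Mollification extends the bound to all 1-Lipschitz $g$.

The quantity in square brackets is bounded and Lipschitz in $O$, uniformly in $g$. So for the extractor $f_N$ built from (9), with $r=2$ and $N$ large, its average is at most $2/\sqrt{d-1}$ for all such $g$ simultaneously. Kantorovich duality then gives $\mathsf W_1(q^{\mathbf a},q)\le2/\sqrt{d-1}$ for every attack.

Finally, (5) implies $\psi(-u)\le-\psi(u)$. For $L$-Lipschitz $T$, the objective in (1) is thus at most
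$$\tfrac12\big(\mathbb E_{q^{\mathbf a}}\psi(T)-\mathbb E_q\psi(T)\big)\le\tfrac L2\,\mathsf W_1(q^{\mathbf a},q)\le\frac{L}{\sqrt{d-1}}.\qquad∎$$
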